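\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\fedhuber}{\textsc{FedHuber}}

\title{Doubly Adversarial Federated Bandits:\\ Minimax Regret on Every Unknown Time-Varying Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a doubly adversarial federated bandit problem, $N$ agents receive bandit feedback on their local losses for $K$ arms over $T$ rounds, and are judged on the loss averaged over all agents. Existing guarantees require a fixed, connected, undirected network with a known spectral gap. We let an oblivious adversary choose a different directed graph in every round, with no connectivity assumption, and we do not reveal the graphs to the agents. For every such network we show that the minimax regret of the worst agent is $\Theta(\max_v\Phi_v+\min\{T,\sqrt{KT/N}\})$, with universal constants. Here $\Phi_v$ is the value of an explicit concave program that describes how late information reaches agent $v$. One algorithm, which knows only $N$, $K$ and $T$, attains this rate on all networks. A second mode of the algorithm gives all agents their individual rates $O(\Phi_v+\sqrt{KT\log K/N})$ simultaneously. We prove that the logarithm in this individual bound cannot be removed.
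\end{abstract}

\section{Introduction}

Federated learning systems pool the experience of clients whose data differ from one another. In a federated bandit problem, each client tries one arm per round and sees only its own loss for that arm, while its objective is the loss averaged over the whole population. A client therefore depends on the others in two ways. Their observations must reach it, and they must try the arms it needs to learn about.

\citet{yi2023} introduced the doubly adversarial version of this problem, in which losses vary arbitrarily over both rounds and agents. Their main theorem concerns a fixed graph with a gossip matrix $W$ of spectral gap $\rho=1-\sigma_2(W)$. It bounds the regret of every agent under \textsc{FedExp3} by $\tilde O(\rho^{-1/3}K^{2/3}T^{2/3})$. The best bound we know of is due to \citet{qiu2026}:
\begin{equation}\label{eq:qiu}
O\Big(\sqrt{\big(\rho^{-1/2}\log(KTN)+K/N\big)\,T\log K}\Big).
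\end{equation}
Both algorithms are tuned with $\rho$, and both assume that every link works in both directions in every round.

In practice clients go offline, links fail, and the network may never be connected at any single moment. There is then no spectral gap to tune with. Bandit feedback adds a difficulty that is absent under full information. Agents with different views of the past use different learning rates and favour different arms, so the samples collected by one may be of little use to another. We remove the assumptions on the network and determine the optimal regret for each network separately.

\subsection{Related work}

\paragraph{Federated bandits}
The closest works are \citet{yi2023} and \citet{qiu2026}. The latter obtains \eqref{eq:qiu} by running accelerated gossip in blocks, which keeps the distributions of all agents nearly equal. It also adapts the construction of the former to give a lower bound that matches \eqref{eq:qiu} up to logarithmic factors. Our bounds hold for every sequence of directed graphs and match up to a constant. On such networks the agents cannot always keep their distributions close.

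\paragraph{Cooperative bandits and delayed feedback}
\citet{cesa2016} and \citet{baron2019} study agents that share one loss sequence, so that each could learn alone. The rate $\sqrt{KT/N}$ for $N$ observations per round appears in \citet{seldin2014}. We use several ideas from learning with delays. The sum of Tsallis and Shannon entropies is the regularizer of \citet{zimmert2020}. Writing off very late observations goes back to \citet{thune2019}. \citet{jin2022} charge a mismatch between old and new sampling probabilities to the movement of the learner. Our Huber correction can be read as a guess of the missing losses, in the spirit of \citet{flaspohler2021}. Our first lower bound extends the block construction of \citet{weinberger2002} to overlapping intervals.

\paragraph{Distributed optimization}
With full information, \citet{wan2024} obtain a nearly optimal dependence on $\rho$, and \citet{qiu2026delay} allow unknown feedback delays on a fixed graph. Changing networks are treated by \citet{hosseini2016} under connectivity assumptions and by \citet{achddou2024} under random availability. Analysing observations in an order that respects their dependencies is an idea of \citet{hsieh2022}. From distributed computing we borrow the causal order of \citet{lamport1978} and majority quorums \citep{thomas1979}.

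\subsection{Organization of the paper and our contributions}

Section~\ref{sec:setting} defines the model and the quantity $\Phi_v$. Section~\ref{sec:lower} states the lower bounds, Section~\ref{sec:upper} gives the algorithm and its guarantees, and Section~\ref{sec:examples} evaluates them on examples. The theorems are proved in the appendix. We make three contributions.
\begin{enumerate}[label=(\roman*)]
\item We determine the minimax regret of the worst agent, up to a universal constant, on every time-varying directed network. The algorithm that attains it does not know the network (Theorem~\ref{thm:main}).
\item We show that all agents can have regret $O(\Phi_v+\sqrt{KT\log K/N})$ at once (Theorem~\ref{thm:individual}). When $K\le N$, each agent is within a constant factor of what it could achieve if the network were known and all other agents worked for it.
\item We show that the formula in (i) has no agent-by-agent analogue. An agent that hears from everyone at once may still have to pay $\sqrt{KT\log K/N}$ (Theorem~\ref{thm:star}).
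\end{enumerate}

\section{Problem setting}\label{sec:setting}

Let $\mathcal V$ be a set of $N$ agents and $\mathcal A$ a set of $K\ge2$ arms. Logarithms are natural, and we write
\[
\kappa=\log K,\qquad b=\sqrt{KT/N},\qquad f(a)=\min\{1,\sqrt a\}.
\]
Before play begins, an adversary fixes losses $L=(\ell^v_t(i))\in[0,1]^{T\times N\times K}$ and a \emph{network}, which is an arbitrary sequence of directed graphs $\mathcal G_t=(\mathcal V,\mathcal E_t)$, $t=1,\dots,T$. In round $t$, agent $v$ plays $a^v_t$ and observes $\ell^v_t(a^v_t)$. Under full-information feedback it observes the vector $\ell^v_t$ instead. With $\bar\ell_t=\frac1N\sum_u\ell^u_t$, the regret of $v$ under an algorithm $\pi$ is
\[
R^v_T(\pi,L)=\E\Big[\sum_{t=1}^T\bar\ell_t(a^v_t)\Big]-\min_{i\in\mathcal A}\sum_{t=1}^T\bar\ell_t(i).
\]

An \emph{observation} is a pair $e=(u,s)$ of an agent and a round. We write $s(e)=s$ and $\ell_e=\ell^u_s$, and index other quantities in the same way. In round $t$, an agent can send along its outgoing edges whatever it knew at the start of that round. The observations that can have reached $v$ by the start of round $t$ form the set $S^v_t$, where
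\[
S^v_1=\emptyset,\qquad S^v_{t+1}=S^v_t\cup\{(v,t)\}\cup\bigcup_{u:(u,v)\in\mathcal E_t}S^u_t .
\]

\begin{definition}[federated bandit algorithm]\label{def:alg}
An algorithm is federated if $a^v_t$ is a function of the actions and feedback of the observations in $S^v_t$, and of a random seed that is independent of the losses.
\end{definition}

On a fixed graph, $(u,s)\in S^v_t$ exactly when $s\le t-d(u,v)-1$. This is the information constraint of \citet{yi2023}. Our lower bounds allow the agents to know the network and to share the seed. Our algorithm needs neither.

A set $A$ of observations is \emph{closed} if $(u,s)\in A$ implies $S^u_s\subseteq A$. By induction, every $S^v_t$ is closed. A \emph{schedule} is a sequence $U=(U_1\subseteq\dots\subseteq U_T)$ of closed sets, determined by the network, in which $U_t$ contains only observations of rounds before $t$. The sequence $S^v$ is an example. The \emph{waiting interval} of $e$ and the \emph{pending set} of round $t$ are
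\[
I_e(U)=\{t: s(e)\le t\le T,\ e\notin U_t\},\qquad P_t=\{e:t\in I_e(U)\}.
\]
In particular, $P_t$ contains all $N$ observations of round $t$.

\begin{definition}[latency]
For a schedule $U$, let
\[
\Phi_t(U)=\max_\nu\ \frac1N\sum_e f\big(\nu(I_e(U))\big),
\]
where $\nu$ ranges over nonnegative measures on $\{1,\dots,t\}$ of total mass at most $\kappa$. The latency of agent $v$ is $\Phi_v=\Phi_T(S^v)$, and $\Phi_{\max}=\max_v\Phi_v$.
\end{definition}

Informally, the adversary has $\log K$ units of information about the best arm and releases $\nu(t)$ of them in round $t$. An observation is costly if much is released while it is in transit.

The value $\Phi_t(U)$ is nondecreasing in $t$ and can be computed from $U_1,\dots,U_t$. Clearly $\Phi_t(U)\le T$, and the uniform measure gives $\Phi_v\ge\min\{T,\sqrt{T\kappa}\}$. A point mass at $t$, together with $f(\kappa)\ge\sqrt{\log2}>4/5$, gives
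\begin{equation}\label{eq:pending}
|P_t|\le\tfrac54N\,\Phi_t(U).
\end{equation}

\section{Lower bounds}\label{sec:lower}

The first two bounds hold for every network and every agent.

\begin{theorem}[Full-information feedback]\label{thm:lower-full}
For every network, agent $v$ and federated algorithm $\pi$ with full-information feedback, $\sup_LR^v_T(\pi,L)\ge\Phi_v/108$.
\end{theorem}

The proof, in Appendix~\ref{app:lower-full}, attaches a Gaussian random walk to each arm. The loss of an observation is set by the sign of the increment of the walk over its waiting interval.

\begin{theorem}[Bandit feedback]\label{thm:lower-bandit}
For every network, agent $v$ and federated algorithm $\pi$ with bandit feedback,
\[
\sup_LR^v_T(\pi,L)\ge\max\Big\{\frac{\Phi_v}{108},\ \frac1{24}\min\big\{T,\sqrt{KT/N}\big\}\Big\}.
\]
\end{theorem}

The order of the second term is known \citep{seldin2014,qiu2026}, and Appendix~\ref{app:lower-bandit} gives the standard argument. For an individual agent, this term is not always the whole cost of bandit feedback.

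\begin{theorem}[Uncoordinated exploration]\label{thm:star}
Let $K\ge16$, $T\ge K$ and $N\ge1+32\log K$, and let $\mathcal E_t=\{(u,v):u\ne v\}$ for a fixed agent $v$ and all $t$. Then $\Phi_v\le\sqrt{2T\log K}$, but every federated algorithm with bandit feedback has
\[
\sup_LR^v_T(\pi,L)\ge\tfrac1{32}\sqrt{KT\log K/N}.
\]
\end{theorem}

When $K\ge N\log K$, this exceeds $\Phi_v+\sqrt{KT/N}$ by a factor of order $\sqrt{\log K}$. The centre receives all the data, but it cannot tell the leaves which arms deserve more samples. The proof is in Appendix~\ref{app:star}.

\section{\fedhuber: a regret-minimization algorithm for unknown networks}\label{sec:upper}

Agent $u$ draws $a^u_s$ from a distribution $p^u_s$ and forms the usual estimator
\[
g^u_s(i)=\ell^u_s(i)\,\mathbb I\{a^u_s=i\}/p^u_s(i).
\]
The distributions come from a base learner that follows a regularized leader on the probability simplex. Its regularizer is
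\[
\psi(x)=3+\frac1\kappa\sum_ix(i)\log x(i)-\frac2{\sqrt K}\sum_i\sqrt{x(i)},
\]
which takes values in $[0,3]$ and vanishes at the uniform distribution. For each pending observation, the learner \emph{subtracts} a Huber approximation of the $\ell_1$ distance to its own output in the round of that observation. For a positive distribution $y$, this approximation is
\[
\phi_\lambda(x;y)=\sum_i\max_{|\theta|\le1}\Big\{\theta\big(x(i)-y(i)\big)-\tfrac12\lambda y(i)\theta^2\Big\}\quad(0<\lambda<1),\qquad\phi_1(x;y)=0 .
\]
The widths $\lambda$ are set by a clock $\tau$, which advances fast enough to keep the objective convex.

\begin{algorithm}[h]
\caption{Base learner}\label{alg:base}
\KwIn{revealed round by round, a schedule $U$, the sums $z_t=\frac1N\sum_{e\in U_t}g_e$, and deterministic nondecreasing temperatures $\Lambda_t\ge\max\{b,\Phi_t(U)\}$.}
\For{$t=1,\dots,T$}{
let $\tau_t$ be the least maximizer over $a\ge0$ of $\ \frac1N\sum_{e\in P_t}f\big(a+\sum_{r=s(e)}^{t-1}\tau_r\big)-\Lambda_ta/\kappa$\;
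set $\lambda_{s,t}=f(\tau_s+\dots+\tau_t)$ for $s\le t$\;
output the minimizer $x_t$ over the simplex of $\ G_t(x)=\langle z_t,x\rangle+9\Lambda_t\psi(x)-\frac2N\sum_{e\in P_t:\,s(e)<t}\phi_{\lambda_{s(e),t}}(x;x_{s(e)})$\;
}
\end{algorithm}

\fedhuber\ has two modes, and all agents use the same one. In the \emph{individual} mode, an agent uses each observation as soon as it arrives. In the \emph{quorum} mode, it waits until it knows that a majority has received the observation. That is, it uses the sets
\[
Q^v_t=\Big\{e:\ \text{more than $N/2$ agents $u$ have a round $s$ with $(u,s)\in S^v_t$ and $e\in S^u_s$}\Big\}.
\]
Because the sets $S^u_s$ are closed, $Q^v_t$ is a closed subset of $S^v_t$, and $Q^v$ is a schedule.

\begin{algorithm}[h]
\caption{\fedhuber\ at agent $v$}\label{alg:main}
\KwIn{$N$, $K$, $T$ and the mode.}
set $\gamma=\min\{1/2,b/T\}$, let $M\ge0$ be the least integer with $2^Mb\ge T$, and set $\omega_j=3^{-j}/\sum_{l=0}^M3^{-l}$\;
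\For{$t=1,\dots,T$}{
\eIf{the mode is quorum}{
let $k^v_t$ be the least integer $k\ge0$ with $2^kb\ge\Phi_t(Q^v)$ and $k\ge k^u_s$ for all $(u,s)\in S^v_t$\;
for $j=0,\dots,M$, get $x^{v,j}_t$ from base learner number $j$, run with schedule $Q^v$ and temperature $2^{\max\{j,k^v_t\}}b$\;
set $x^v_t=\sum_j\omega_jx^{v,j}_t$\;
}{
get $x^v_t$ from one base learner, run with schedule $S^v$ and temperature $\Phi_t(S^v)+\sqrt{2\kappa}\,b$\;
}
play $a^v_t\sim p^v_t=(1-\gamma)x^v_t+\gamma\mathbf 1/K$, compute $g^v_t$, and exchange messages\;
}
\end{algorithm}

\begin{theorem}[Worst agent]\label{thm:main}
For every network and every $L$, \fedhuber\ in quorum mode satisfies
\[
\max_{v\in\mathcal V}R^v_T\le5500\big(\Phi_{\max}+\sqrt{KT/N}\big).
\]
Consequently, on every network and with universal constants,
\[
\inf_\pi\sup_L\max_{v\in\mathcal V}R^v_T(\pi,L)=\Theta\Big(\Phi_{\max}+\min\big\{T,\sqrt{KT/N}\big\}\Big).
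\]
\end{theorem}

\begin{theorem}[Every agent]\label{thm:individual}
For every network, every $L$ and every agent $v$, \fedhuber\ in individual mode satisfies
\[
R^v_T\le350\big(\Phi_v+\sqrt{KT\log K/N}\big).
\]
\end{theorem}

\paragraph{Proof sketch}
We track the minimum of $G_t$. When an observation arrives, its Huber term is removed and the minimum rises. Up to a multiple of the width, this rise pays for the distance the learner moved while it waited. The clock keeps the total width, divided by $N$, below $4\Lambda_T$.

What remains is the variance of estimators sampled by \emph{other} agents. We bound it in two ways. The first bound holds for any two temperatures and loses a factor $\log K$, which gives Theorem~\ref{thm:individual}. The second loses only a constant when the temperatures are equal and the schedules nearly agree. In quorum mode, the mixture over $j$ supplies a learner with the right temperature. The majority rule ensures that, apart from a few rounds, two agents disagree about an observation for $O(T/\log K)$ rounds at most. Full proofs are in Appendices~\ref{app:aux}--\ref{app:individual}.

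\paragraph{Choice of the messages}
In individual mode, it suffices to forward a table with the latest known time-stamped sum $\sum_{r\le s}g^u_r$ of each agent $u$. This takes $O(NK)$ numbers. In quorum mode, agents also forward the level $k$ and the latest known table of each agent, which takes $O(N^2K)$ numbers. The observations of $u$ in $Q^v_t$ form a prefix whose length is a median over these tables, so their sum is available.

These messages are allowed by Definition~\ref{def:alg}, but they are longer than the $K$ numbers of a gossip message. If the graph is fixed and known, the individual mode can be run on a breadth-first spanning tree with $K$ numbers per message. In round $t$, agent $u$ sends to $v$ the sum $\sum_{s<t}g^u_s$ plus the round-$(t-1)$ messages from its other tree neighbours.

\paragraph{Gap between upper and lower bounds}
For the worst agent the gap is a constant, which we have not optimized. For an individual agent, compare Theorem~\ref{thm:individual} and the trivial bound $R^v_T\le T$ with Theorem~\ref{thm:lower-bandit}. The ratio is $O(\sqrt{\log K})$ on every network. It is $O(1)$ when $K\le N$, because $\Phi_v\ge\min\{T,\sqrt{T\kappa}\}$. By Theorem~\ref{thm:star}, no algorithm can remove the logarithm from Theorem~\ref{thm:individual} on all networks.

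\section{Examples}\label{sec:examples}

Suppose that all waiting intervals of $S^v$ have length at most $d$. Then each round lies in at most $Nd$ of them, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bounded}
\Phi_v\le\sqrt{dT\log K}.
\end{equation}

\subsection{Fixed graphs}
On a fixed graph of diameter $D$, \eqref{eq:bounded} holds with $d=D+1$. A standard argument \citep{chung1994} shows that $D\le k:=\lceil\rho^{-1/2}\log(2N)\rceil$. The case $\rho=1$ is clear. Otherwise, let $\bar W=(W+W^\top)/2$, let $\sigma=1-\rho$, and let $C_k$ be the Chebyshev polynomial of degree $k$. Every entry of $C_k(\bar W/\sigma)/C_k(1/\sigma)$ is within $1/C_k(1/\sigma)\le1/\cosh(k\sqrt\rho)<1/N$ of $1/N$, and is therefore nonzero. Theorem~\ref{thm:main} thus gives
\[
\max_vR^v_T=O\Big(\sqrt{KT/N}+\rho^{-1/4}\sqrt{T\log K\log(2N)}\Big)
\]
without knowledge of $\rho$. This improves both the bound of \citet{yi2023} and \eqref{eq:qiu}.

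\subsection{Rotating outages}
Let $T=n^3$ with $n\ge2$. Take a star whose clients form $n$ groups of equal size, and split time into $n$ blocks of length $n^2$. Group $j$ is cut off from the server during block $j$, so the graph is disconnected in every round. By \eqref{eq:pending}, each client has latency $\Omega(T^{2/3})$, and hence worst-case regret $\Omega(T^{2/3})$ under any algorithm.

At the server, at most $nN$ observations of group $j$ wait longer than two rounds. Their waiting intervals lie in block $j$ extended by one round on each side. Let $\nu_j$ be the mass of this extended block, so that $\sum_j\nu_j\le2\kappa$. The latency of the server is at most $\sqrt{2T\kappa}+\max_\nu n\sum_j\sqrt{\nu_j}\le2\sqrt{2T\kappa}$. By Theorem~\ref{thm:individual}, its regret is $O(\sqrt{(1+K/N)T\log K})$, although it relies on samples drawn by these much slower clients.

\section{Conclusion and future research}

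We determined the worst-agent minimax regret of doubly adversarial federated bandits on every time-varying directed network, and showed that not knowing the network costs only a constant factor. For individual agents, the inability to coordinate exploration can cost a further factor $\sqrt{\log K}$, and never more.

Three questions remain open. The first is the exact order of the individual regret on each network when $K>N$. The second is whether messages of $O(K)$ numbers suffice on unknown networks. The third concerns adversaries that cut links in response to the agents' actions, which our analysis does not cover.

\begin{thebibliography}{99}
\bibitem[Achddou et~al.(2024)]{achddou2024} J.~Achddou, N.~Cesa-Bianchi and H.~Qiu. Distributed online optimization with stochastic agent availability. arXiv:2411.16477, 2024.
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
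\bibitem[Bar-On and Mansour(2019)]{baron2019} Y.~Bar-On and Y.~Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. \emph{NeurIPS}, 2019.
\bibitem[Cesa-Bianchi et~al.(2016)]{cesa2016} N.~Cesa-Bianchi, C.~Gentile, Y.~Mansour and A.~Minora. Delay and cooperation in nonstochastic bandits. \emph{COLT}, 2016.
\bibitem[Chung et~al.(1994)]{chung1994} F.~Chung, V.~Faber and T.~Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. \emph{SIAM J. Discrete Math.}, 1994.
\bibitem[Flaspohler et~al.(2021)]{flaspohler2021} G.~Flaspohler, F.~Orabona, J.~Cohen, S.~Mouatadid, M.~Oprescu, P.~Orenstein and L.~Mackey. Online learning with optimism and delay. \emph{ICML}, 2021.
\bibitem[Hosseini et~al.(2016)]{hosseini2016} S.~Hosseini, A.~Chapman and M.~Mesbahi. Online distributed convex optimization on dynamic networks. \emph{IEEE Trans. Automat. Control}, 2016.
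\bibitem[Hsieh et~al.(2022)]{hsieh2022} Y.-G.~Hsieh, F.~Iutzeler, J.~Malick and P.~Mertikopoulos. Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. \emph{JMLR}, 2022.
\bibitem[Jin et~al.(2022)]{jin2022} T.~Jin, T.~Lancewicki, H.~Luo, Y.~Mansour and A.~Rosenberg. Near-optimal regret for adversarial MDP with delayed bandit feedback. \emph{NeurIPS}, 2022.
\bibitem[Lamport(1978)]{lamport1978} L.~Lamport. Time, clocks, and the ordering of events in a distributed system. \emph{Commun. ACM}, 1978.
\bibitem[Qiu et~al.(2026a)]{qiu2026} H.~Qiu, M.~Zhang and N.~Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.
\bibitem[Qiu et~al.(2026b)]{qiu2026delay} H.~Qiu, M.~Zhang and J.~Achddou. Decentralized online convex optimization with unknown feedback delays. arXiv:2601.07901, 2026.
\bibitem[Seldin et~al.(2014)]{seldin2014} Y.~Seldin, P.~Bartlett, K.~Crammer and Y.~Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. \emph{ICML}, 2014.
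\bibitem[Thomas(1979)]{thomas1979} R.~Thomas. A majority consensus approach to concurrency control for multiple copy databases. \emph{ACM Trans. Database Syst.}, 1979.
\bibitem[Thune et~al.(2019)]{thune2019} T.~Thune, N.~Cesa-Bianchi and Y.~Seldin. Nonstochastic multiarmed bandits with unrestricted delays. \emph{NeurIPS}, 2019.
\bibitem[Wan et~al.(2024)]{wan2024} Y.~Wan, T.~Wei, M.~Song and L.~Zhang. Nearly optimal regret for decentralized online convex optimization. \emph{COLT}, 2024.
\bibitem[Weinberger and Ordentlich(2002)]{weinberger2002} M.~Weinberger and E.~Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Trans. Inform. Theory}, 2002.
\bibitem[Yi and Vojnovic(2023)]{yi2023} J.~Yi and M.~Vojnovic. Doubly adversarial federated bandits. arXiv:2301.09223, 2023.
\bibitem[Zimmert and Seldin(2020)]{zimmert2020} J.~Zimmert and Y.~Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. \emph{AISTATS}, 2020.
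\end{thebibliography}

\appendix
\section{Appendix}

\paragraph{Notation}
Intervals of rounds are sets of integers. The function $f$ is nondecreasing, concave and subadditive, and $f(ca)\le\sqrt c\,f(a)$ for $c\ge1$. In the lower bounds we draw $L$ at random and bound the average regret, which is at most the supremum over $L$.

\subsection{Proof of Theorem~\ref{thm:lower-full}}\label{app:lower-full}

Write $I_e=I_e(S^v)$, and let $\nu$ attain $\Phi_v$ with total mass $\kappa$. Draw independent variables $\xi_t(i)\sim\mathcal N(0,\nu(t)/\kappa)$ and set
\[
\ell_e(i)=\frac12-\frac12\operatorname{sgn}\Big(\sum_{t\in I_e}\xi_t(i)\Big),\qquad\operatorname{sgn}(0)=0 .
\]
Since $S^v_t$ is closed, $a^v_t$ is a function of the seed and of the vectors $\ell_e$ with $e\in S^v_t$. These observations have $I_e\subseteq[1,t-1]$, while those of round $t$ have $I_e\subseteq[t,T]$. So $a^v_t$ is independent of $\bar\ell_t$, and $\E\bar\ell_t(a^v_t)=1/2$.

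Let $Z_i=\sum_t\xi_t(i)$, which are independent standard normal variables, and let $J=\arg\max_iZ_i$. The average regret is at least $\frac1N\sum_e\E[1/2-\ell_e(J)]$. Fix $e$ and put $a=\nu(I_e)/\kappa$. Given $(Z_i)_i$, the sum $\sum_{t\in I_e}\xi_t(J)$ has the law of $aZ_J+\sqrt{a(1-a)}Z$, where $Z$ is an independent standard normal. Hence $\E[1/2-\ell_e(J)]=\E\chi(\max_iZ_i)$, where
\[
\chi(z)=\tfrac12\E\operatorname{sgn}\big(az+\sqrt{a(1-a)}Z\big).
\]
The function $\chi$ is odd and nondecreasing, and $\chi(\sqrt\kappa)\ge\Prob(0\le Z\le\sqrt{a\kappa})\ge f(\nu(I_e))/3$. By symmetry,
\[
\E\chi(\max_iZ_i)=\tfrac12\E\big[\chi(\max_iZ_i)-\chi(\min_iZ_i)\big]\ge\tfrac12\chi(\sqrt\kappa)\,\Prob(Z_1\le0)\,\Prob\big(\max_{i\ge2}Z_i\ge\sqrt\kappa\big).
\]
Applying Cauchy--Schwarz to $\frac12=\E[e^{\sqrt\kappa Z-\kappa/2}\,\mathbb I\{Z\ge\sqrt\kappa\}]$ gives $\Prob(Z\ge\sqrt\kappa)\ge1/(4K)$. The last probability in the display is therefore at least $1-e^{-(K-1)/(4K)}\ge1-e^{-1/8}>1/9$. Thus $\E[1/2-\ell_e(J)]\ge f(\nu(I_e))/108$, and summing over $e$ proves the theorem. \qed

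\subsection{Proof of Theorem~\ref{thm:lower-bandit}}\label{app:lower-bandit}

The first term follows from Theorem~\ref{thm:lower-full}. For the second we follow \citet{auer2002}. Fix the seed and let $\epsilon=\frac16\min\{1,\sqrt{K/(NT)}\}$. Let $\Prob_0$ be the law of the joint transcript of all agents when all losses are independent Bernoulli variables of mean $1/2$. Let $\Prob_i$ be its law when arm $i$ has mean $1/2-\epsilon$ instead.

If $n_i$ counts the pulls of arm $i$ by all agents, then $\KL(\Prob_0\|\Prob_i)\le4\epsilon^2\E_0n_i$ and $\sum_in_i=NT$. Pinsker's and Jensen's inequalities give
\[
\frac1K\sum_i\Prob_i(a^v_t=i)\le\frac1K+\sqrt{2\epsilon^2NT/K}\le\frac34 .
\]
The regret averaged over $i$ is therefore at least $\epsilon T/4$. \qed

\subsection{Proof of Theorem~\ref{thm:star}}\label{app:star}

The bound on $\Phi_v$ is \eqref{eq:bounded} with $d=2$. Put $n=N-1$, $\beta=\sqrt{32\kappa/n}\le1$ and $\zeta=\frac1{32}\sqrt{K/T}$. Draw an arm $J$ uniformly. Given $J$, draw independent signs $\sigma_{u,i}\in\{-1,1\}$ of mean $\beta\,\mathbb I\{i=J\}$, one for each leaf $u$ and arm $i$. Given the signs, the losses $\ell^u_t(i)$ are independent Bernoulli variables of mean $1/2-\zeta\sigma_{u,i}$. The losses of $v$ are zero.

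Fix the seed. Leaves receive no messages, so their transcripts are independent given $J$. Let $\Prob^u_i$ be the law of the transcript of $u$ given $J=i$, and let $\Prob^u_0$ be its law when all signs are unbiased. For fixed $u$ and $i$, let $\mu_\pm$ be the law of the transcript in the unbiased model given $\sigma_{u,i}=\pm1$. Then $\Prob^u_0=(\mu_++\mu_-)/2$ and $\Prob^u_i=\Prob^u_0+\beta(\mu_+-\mu_-)/2$. We bound $\KL$ by the $\chi^2$ divergence and use $2(x-y)^2/(x+y)\le(x-y)\log(x/y)$. Summing over transcripts,
\[
\KL(\Prob^u_i\|\Prob^u_0)\le\frac{\beta^2}2\sum\frac{(\mu_+-\mu_-)^2}{\mu_++\mu_-}\le\frac{\beta^2}4\big[\KL(\mu_+\|\mu_-)+\KL(\mu_-\|\mu_+)\big].
\]
The divergence between Bernoulli laws of means $1/2\pm\zeta$ is at most $16\zeta^2$. Let $n_{u,i}$ count the pulls of $i$ by $u$. Conditioning on the other signs, by joint convexity and the chain rule, gives $\KL(\mu_\pm\|\mu_\mp)\le16\zeta^2\E_{\mu_\pm}n_{u,i}$. Hence $\KL(\Prob^u_i\|\Prob^u_0)\le8\beta^2\zeta^2\E_0n_{u,i}$.

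The mutual information between $J$ and all the leaf transcripts is therefore at most
\[
\frac1K\sum_{i,u}\KL(\Prob^u_i\|\Prob^u_0)\le8\beta^2\zeta^2nT/K=\kappa/4 .
\]
The action $a^v_t$ is a function of these transcripts. By Fano's inequality, $\Prob(a^v_t=J)\le(\kappa/4+\log2)/\kappa\le1/2$.

Let $\bar\sigma_i=\frac1n\sum_u\sigma_{u,i}$. Then $\E\bar\sigma_J=\beta$, and Hoeffding's lemma gives $\E\max_i(\bar\sigma_i-\beta\,\mathbb I\{i=J\})\le\sqrt{2\kappa/n}=\beta/4$. Thus $\E\bar\sigma_{a^v_t}\le3\beta/4$. Given $J$ and the signs, the losses of round $t$ are independent of $a^v_t$. The average regret is therefore at least
\[
\frac nN\,\zeta\sum_t\E\big[\bar\sigma_J-\bar\sigma_{a^v_t}\big]\ge\frac{n\zeta\beta T}{4N}=\frac{\sqrt{2n}}{32N}\sqrt{KT\kappa}\ge\frac1{32}\sqrt{\frac{KT\kappa}N}.
\]
\qed

\subsection{Auxiliary lemmas}\label{app:aux}

If $b>T/2$, both upper bounds follow from $R^v_T\le T$. From now on we assume $b\le T/2$. Then $\gamma T=b$, and $0\le g_e(i)/N\le K/(N\gamma)=b$.

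Generate each action $a_e$ from $p_e$ with its own independent seed, and let $\mathcal F(A)$ be the $\sigma$-field of the seeds of the observations in $A$. Schedules, levels, temperatures and clocks depend only on the network, so they are deterministic. By induction, $p^u_s$ is $\mathcal F(S^u_s)$-measurable, and $g_e$ is $\mathcal F(A)$-measurable whenever $A$ is closed and contains $e$. If instead $e=(u,s)\notin A$ and $A\supseteq S^u_s$, then
\begin{equation}\label{eq:unbiased}
\E[g_e(i)\mid\mathcal F(A)]=\ell_e(i),\qquad\E[g_e(i)^2\mid\mathcal F(A)]\le1/p_e(i).
\end{equation}

The partial derivatives of $\psi$ are $1/\kappa-h(x(i))$, and its Hessian is diagonal with entries $1/q(x(i))$, where
\[
h(a)=\frac{\log(1/a)}\kappa+\frac1{\sqrt{Ka}},\qquad\frac1{q(a)}=-h'(a)=\frac1{\kappa a}+\frac1{2\sqrt Ka^{3/2}}.
\]
The function $h$ is convex, decreasing and positive on $(0,1]$, with $h(1/K)=2$. The function $q$ is increasing, and $q(2a)\le3q(a)$.

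\begin{lemma}\label{lm:q}
Every positive distribution $x$ satisfies
\[
\sum_iq(x(i))\le\kappa,\qquad\sum_i\frac{q(x(i))}{Kx(i)}\le2,\qquad\sum_iq(x(i))h(x(i))^2\le8\kappa .
\]
\end{lemma}
\begin{proof}
The first two bounds follow from $q(a)\le\kappa a$, $q(a)\le2\sqrt Ka^{3/2}$ and $\sum_i\sqrt{x(i)}\le\sqrt K$. By Cauchy--Schwarz, $q(a)h(a)^2\le a\log^2(1/a)/\kappa+2\sqrt{a/K}$. Since $0\le\log(1/a)\le\kappa+0.74/\sqrt{Ka}$, Minkowski's inequality gives $\sum_ix(i)\log^2(1/x(i))\le(\kappa+0.74)^2$. Finally, $(\kappa+0.74)^2/\kappa+2\le8\kappa$ for $\kappa\ge\log2$.
\end{proof}

The next three lemmas concern a single base learner. We write $I_e=I_e(U)=[s(e),r(e)]$ and regard $\tau$ as a measure on rounds.

\begin{lemma}[Clock]\label{lm:clock}
Each $\tau_t$ exists and is positive. Moreover,
\begin{equation}\label{eq:clock}
\frac1N\sum_{e\in P_t:\ \lambda_{s(e),t}<1}\frac1{\lambda_{s(e),t}}\le\frac{2\Lambda_t}\kappa\quad\text{for all }t,\qquad\text{and}\qquad\frac1N\sum_e\lambda_{s(e),r(e)}\le4\Lambda_T .
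\end{equation}
\end{lemma}
\begin{proof}
The function that defines $\tau_t$ is continuous and tends to $-\infty$. Its right derivative at $0$ is $+\infty$, because $P_t$ contains the observations of round $t$. So $\tau_t>0$ exists. The right derivative at $\tau_t$ is nonpositive, which is the first inequality.

Let $C_t=\frac1N\sum_ef(\tau(I_e\cap[1,t]))$ and $C_0=\Lambda_0=0$. Comparing the values at $a=\tau_t$ and $a=0$ gives $C_t-C_{t-1}\ge\Lambda_t\tau_t/\kappa$. We prove $C_t\le4\Lambda_t$ by induction. The case $t=T$ is the second inequality.

Let $s\in[0,t-1]$ be the largest index with $\Lambda_s\le\Lambda_t/2$. Put $X=C_t-C_s$ and $c=2X/\Lambda_t$. All temperatures in rounds $[s+1,t]$ exceed $\Lambda_t/2$, so $\tau([s+1,t])\le c\kappa$. If $c\ge1$, subadditivity and the definition of $\Phi_t$ give
\[
X\le\frac1N\sum_ef\big(\tau(I_e\cap[s+1,t])\big)\le\sqrt c\,\Phi_t(U)\le\sqrt{2X\Lambda_t},
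\]
so $X\le2\Lambda_t$. This also holds if $c<1$. Hence $C_t\le4\Lambda_s+2\Lambda_t\le4\Lambda_t$.
\end{proof}

We record the properties of $\phi_\lambda(x;y)$ that we need. It is nonnegative and nonincreasing in $\lambda\in(0,1]$. Its value and its gradient vanish at $x=y$. For distributions $x$ and $y$,
\begin{equation}\label{eq:huber}
\|x-y\|_1\le\phi_\lambda(x;y)+2\lambda .
\end{equation}
For $\lambda<1$, its $i$th partial derivative is $(x(i)-y(i))/(\lambda y(i))$ clipped to $[-1,1]$. The clipping is inactive only where $x(i)\le2y(i)$, so the second derivative is at most $2/(\lambda x(i))$ almost everywhere.

\begin{lemma}[Convexity]\label{lm:convex}
Let $A\subseteq P_t$ and $z\in\mathbb R^K$, and let
\[
F(x)=\langle z,x\rangle+9\Lambda_t\psi(x)-\frac2N\sum_{e\in A}\phi_{\lambda_{s(e),t}}(x;x_{s(e)}).
\]
Then $F$ is convex and has a unique minimizer $y$ on the simplex. This minimizer is positive, and $F(x)\ge F(y)+\Lambda_tD_\psi(x,y)$ on the simplex, where $D_\psi$ is the Bregman divergence. In particular, by induction on $t$, every $x_t$ is well defined and positive.
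\end{lemma}
\begin{proof}
The function $F-\Lambda_t\psi$ is separable, and its partial derivatives are locally Lipschitz on $(0,1]$. By \eqref{eq:clock}, its second derivatives are almost everywhere at least
\[
\frac{8\Lambda_t}{\kappa x(i)}-\frac4{x(i)}\cdot\frac{2\Lambda_t}\kappa=0 .
\]
So it is convex. The partial derivatives of $\psi$ tend to $-\infty$ at $0$, while those of the other terms are bounded, so $y$ is positive. Thus $\langle\nabla F(y),x-y\rangle=0$, and $F(x)-F(y)=D_F(x,y)\ge\Lambda_tD_\psi(x,y)$.
\end{proof}

\begin{lemma}[Regret of a base learner]\label{lm:base}
For $e=(u,s)$, let $V_e=\frac3{2N\Lambda_s}\sum_iq(x_s(i))/p_e(i)$. For every arm $i^*$,
\[
\E\sum_{t=1}^T\big(\langle\bar\ell_t,x_t\rangle-\bar\ell_t(i^*)\big)\le43\Lambda_T+\frac1N\sum_e\min\{1,\E V_e\}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the potential.} For $A\subseteq P_t$, let $F_{t,A}$ be the function in Lemma~\ref{lm:convex} with $z=z_t+\frac1N\sum_{e\in P_t\setminus A}g_e$. The convex function $F_{t,P_t}$ has the same value and gradient at $x_t$ as $G_t$. Hence $\min F_{t,P_t}=\min G_t$.

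Order all observations by $r(e)$, then by $s(e)$, breaking the remaining ties in a fixed way. In round $t$, start from $A=P_t$ and remove the observations with $r(e)=t$ one at a time in this order. Let $\delta_e$ be the change in $\min F_{t,A}$ when $e$ is removed.

For $t<T$, the last function of round $t$ has the same linear part as $G_{t+1}$ and has Huber terms for the same observations. It is at most $G_{t+1}$ pointwise, because $\psi\ge0$ and neither the temperature nor the widths decrease. In round $T$ the set $A$ ends empty. Since $\min G_1=0$ and $\psi\le3$,
\begin{equation}\label{eq:telescope}
\sum_e\delta_e\le\min F_{T,\emptyset}\le\frac1N\sum_eg_e(i^*)+27\Lambda_T .
\end{equation}

\emph{Step 2: one removal.} Fix $e=(u,s)$. Let $t=r(e)$ and $\phi=\phi_{\lambda_{s,t}}(\cdot\,;x_s)$, and let $A$ be the set just before $e$ is removed. Let $y$ minimize $\tilde F=F_{t,A}+\frac2N\phi$. Then $\tilde F(y)\ge\min F_{t,A}+\frac2N\phi(y)$. Lemma~\ref{lm:convex} applies to $\tilde F$, so every $x$ in the simplex satisfies
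\[
F_{t,A\setminus\{e\}}(x)=\tilde F(x)+\tfrac1N\langle g_e,x\rangle\ge\tilde F(y)+\tfrac1N\langle g_e,y\rangle-\Big[\tfrac1N\langle g_e,y-x\rangle-\Lambda_tD_\psi(x,y)\Big].
\]
The bracket is a sum over coordinates. A coordinate with $x(i)\ge y(i)$ contributes at most $0$. For the other coordinates, the divergence is at least $(y(i)-x(i))^2/(2q(y(i)))$, because $q$ is increasing. Therefore
\[
N\delta_e\ge2\phi(y)+\langle g_e,y\rangle-\sum_i\min\Big\{g_e(i)y(i),\ \frac{g_e(i)^2q(y(i))}{2N\Lambda_t}\Big\}.
\]

\emph{Step 3: expectations.} The sets of the schedule are closed, so every $e'\in S^u_s$ has $r(e')\le r(e)$ and $s(e')<s$. It follows that the observations preceding $e$ in our order form a closed set that contains $S^u_s$ and $U_t$. Their seeds determine $y$, $x_s$ and $p_e$. By \eqref{eq:unbiased} and concavity of the minimum,
\[
N\,\E\delta_e\ge\E\big[2\phi(y)+\langle\ell_e,y\rangle-\Sigma\big],\qquad\Sigma=\sum_i\min\Big\{y(i),\ \frac{q(y(i))}{2N\Lambda_tp_e(i)}\Big\}.
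\]
The coordinates with $y(i)>2x_s(i)$ contribute at most $2\sum_i(y(i)-x_s(i))_+=\|y-x_s\|_1$ to $\Sigma$. The others contribute at most $V_e$, since for them $q(y(i))\le3q(x_s(i))$, and $\Lambda_t\ge\Lambda_s$. Also $\Sigma\le1$. Hence $\Sigma\le\|y-x_s\|_1+\min\{1,V_e\}$. Using $\langle\ell_e,y\rangle\ge\langle\ell_e,x_s\rangle-\|y-x_s\|_1$ and \eqref{eq:huber}, we get
\[
N\,\E\delta_e\ge\E\langle\ell_e,x_s\rangle-4\lambda_{s,r(e)}-\min\{1,\E V_e\}.
\]
Sum over $e$, and apply \eqref{eq:telescope} and the second inequality in \eqref{eq:clock}.
\end{proof}

The next lemma measures how well the samples of one learner serve another.

\begin{lemma}[Coverage]\label{lm:cover}
Let $x$ and $x'$ be the outputs of two base learners in the same round. Let $A,A'$ be the sets of their schedules in that round, and let $\Lambda,\Lambda'$ be their temperatures.
\begin{enumerate}[label=(\alph*)]
\item In all cases, $\displaystyle\E\sum_i\frac{q(x(i))}{x'(i)}\le133K\kappa\max\{1,\Lambda/\Lambda'\}^2$.
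\item If $\Lambda=\Lambda'$, then $\displaystyle\E\sum_i\frac{q(x(i))}{x'(i)}\le K\Big(27+\frac{\kappa\,|A\triangle A'|}{9N\Lambda}\Big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $X=\frac1N\sum_{e\in A'\setminus A}g_e$ and $m=|A'\setminus A|/N$, and define $X'$ and $m'$ with $A$ and $A'$ exchanged. By \eqref{eq:pending}, $m\le\frac54\Lambda$ and $m'\le\frac54\Lambda'$.

Condition on $\mathcal F(A)$ and reveal the seeds of $A'\setminus A$ in chronological order. Each summand of $X(i)$ lies in $[0,b]$ and, by \eqref{eq:unbiased}, has conditional mean at most $1/N$. Expanding the square gives $\E[X(i)^2\mid\mathcal F(A)]\le mb+m^2\le\frac94m\Lambda$. The analogous bound holds for $X'$ given $\mathcal F(A')$. Now $x$ is $\mathcal F(A)$-measurable and $\sum_iq(x(i))\le\kappa$. So for every $\mathcal F(A')$-measurable distribution $w$, using Jensen's inequality for the second bound,
\begin{equation}\label{eq:moments}
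\E\sum_iq(x(i))X(i)^2\le\tfrac94\kappa m\Lambda\le3\kappa\Lambda^2,\qquad\E\sum_iq(x(i))\langle w,X'\rangle^2\le\tfrac94\kappa m'\Lambda'\le3\kappa\Lambda'^2 .
\end{equation}

By \eqref{eq:clock}, the gradient of the Huber part of the first learner's objective has sup-norm at most $4\Lambda/\kappa$, and likewise for the second learner. Let $d(i)=9\Lambda'h(x'(i))-9\Lambda h(x(i))$. The two optimality conditions show that $d$ equals $X-X'$, plus a constant vector, plus a vector of sup-norm at most $4(\Lambda+\Lambda')/\kappa$. Since $X,X'\ge0$, for all $i$ we have
\begin{equation}\label{eq:d}
d(i)\le\langle w,d\rangle+X(i)+\langle w,X'\rangle+8(\Lambda+\Lambda')/\kappa .
\end{equation}

(a) Let $w$ be the point mass at a largest coordinate of $x'$. Then $\langle w,d\rangle\le9\Lambda'h(1/K)=18\Lambda'$. Divide \eqref{eq:d} by $9\Lambda'$ and use $2+16/(9\kappa)\le5$ to get
\[
\frac1{\sqrt{Kx'(i)}}\le h(x'(i))\le\max\Big\{1,\frac\Lambda{\Lambda'}\Big\}\Big(h(x(i))+\frac{X(i)}{9\Lambda}+\frac{\langle w,X'\rangle}{9\Lambda'}+5\Big).
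\]
Square, multiply by $Kq(x(i))$, and sum over $i$. By Lemma~\ref{lm:q} and \eqref{eq:moments}, the expectation is at most $4K\kappa(8+\frac6{81}+25)\max\{1,\Lambda/\Lambda'\}^2$. This proves (a).

(b) Let $w(j)$ be proportional to $q(x'(j))$. Convexity of $h$ and $h'=-1/q$ give
\[
q(x'(j))\big(h(x'(j))-h(x(j))\big)\le x(j)-x'(j).
\]
Summing over $j$ shows that $\langle w,d\rangle\le0$. Both terms of $h$ are decreasing, so \eqref{eq:d} yields
\[
\frac1{\sqrt{Kx'(i)}}\le\frac1{\sqrt{Kx(i)}}+\frac{d(i)_+}{9\Lambda}\le\frac1{\sqrt{Kx(i)}}+\frac{X(i)}{9\Lambda}+\frac{\langle w,X'\rangle}{9\Lambda}+\frac{16}{9\kappa}.
\]
Proceeding as in (a), the expectation is at most $4K\big(2+\frac{\kappa(m+m')}{36\Lambda}+\frac{256}{81\kappa}\big)$. Since $\kappa\ge\log2$, this proves (b).
\end{proof}

The last two lemmas show that waiting for a majority is cheap, and that it makes disagreements short.

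\begin{lemma}[Cost of a quorum]\label{lm:quorum}
Every agent $v$ has $\Phi_T(Q^v)\le16\Phi_{\max}$.
\end{lemma}
\begin{proof}
Let $c(e)\ge s(e)$ be the last round $t\le T$ in which at least $N/4$ agents $u$ have $e\notin S^u_t$. Let $\alpha(s)\ge s$ be the last round $t\le T$ in which at least $N/4$ agents $u$ have $(u,s)\notin S^v_t$. Since $S^v_t$ is closed, $\alpha$ is nondecreasing.

The interval $[s(e),c(e)]$ lies in $I_e(S^u)$ for at least $N/4$ agents $u$. The interval $[s,\alpha(s)]$ lies in $I_{(u,s)}(S^v)$ for at least $N/4$ agents $u$. So every measure $\mu$ of mass at most $4\kappa$ satisfies
\begin{equation}\label{eq:two}
\frac1N\sum_ef\big(\mu([s(e),c(e)])\big)\le8\Phi_{\max},\qquad\sum_sf\big(\mu([s,\alpha(s)])\big)\le8\Phi_{\max}.
\end{equation}

Partition $[1,T]$ into phases $B_k=[t_k,\alpha(t_k)]$, where $t_1=1$ and $t_{k+1}=\alpha(t_k)+1$. Phases after the last one are empty. Given $\nu$ of mass at most $\kappa$, form $\mu$ by adding to $\nu$ an atom of mass $\nu(B_k\cup B_{k+1}\cup B_{k+2})$ at the last round of each phase $B_k$. The mass of $\mu$ is at most $4\kappa$.

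Fix $e$, and let $B_k$ be the phase that contains $c(e)$. Suppose that a round $t\le T$ comes after $B_{k+1}$. More than $3N/4$ agents $u$ have $e\in S^u_{t_{k+1}}$, and more than $3N/4$ have $(u,t_{k+1})\in S^v_t$. More than $N/2$ have both properties, so $e\in Q^v_t$. Thus
\[
I_e(Q^v)\subseteq[s(e),c(e)]\cup B_k\cup B_{k+1}.
\]
If $s(e)\notin B_k$, then $[s(e),c(e)]$ contains the last round of $B_{k-1}$, so $\nu(I_e(Q^v))\le\mu([s(e),c(e)])$. If $s(e)\in B_k$, then $I_e(Q^v)\subseteq B_k\cup B_{k+1}$ and $[s(e),\alpha(s(e))]$ contains the last round of $B_k$, so $\nu(I_e(Q^v))\le\mu([s(e),\alpha(s(e))])$. Apply $f$, sum over $e$, and use \eqref{eq:two}.
\end{proof}

Let $\Psi=\max_u\Phi_T(Q^u)$ and $H=\lfloor T/\kappa\rfloor$. Let $t_0(e)$ be the first round $t$ with $e\in\bigcup_uQ^u_t$, or $\infty$ if there is none. Agent $u$ is \emph{stale} in round $t$ if some $e\notin Q^u_t$ has $t_0(e)\le t-H$.

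\begin{lemma}[Disagreement]\label{lm:agree}
Each agent is stale in at most $2\Psi$ rounds. For any agents $u$ and $v$, the sum of $|Q^u_t\triangle Q^v_t|$ over the rounds in which neither is stale is at most $2NT\Psi/\kappa$.
\end{lemma}
\begin{proof}
Taking $\nu$ uniform gives
\begin{equation}\label{eq:uniform}
\frac1N\sum_e\min\big\{1,\kappa|I_e(Q^u)|/T\big\}\le\Psi .
\end{equation}
Suppose that $u$ is stale in round $t$ because of $e$. More than $N/2$ agents $u'$ then have $e\in S^{u'}_{t-H}$. Since $Q^u_t$ is closed and omits $e$, it omits $(u',t-H)$ for each of them. These observations wait at least $H+1>T/\kappa$ rounds, so together they contribute more than $1/2$ to \eqref{eq:uniform}. Different rounds $t$ give different observations, which proves the first claim.

If $u$ is not stale in round $t$ and $e\in Q^v_t\setminus Q^u_t$, then $t\in I_e(Q^u)$ and $t_0(e)\le t<t_0(e)+H$. For a given $e$, this happens in at most $\min\{|I_e(Q^u)|,T/\kappa\}$ rounds. By \eqref{eq:uniform}, the sum over $e$ is at most $NT\Psi/\kappa$. Exchanging $u$ and $v$ completes the proof.
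\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By induction, the levels $k^v_t$ are nondecreasing in $t$, are at most $M$, and satisfy $2^{k^v_t}b\le\max\{b,2\Psi\}$. Fix learner $j$ of agent $v$. Its temperature is $\Lambda_t=2^{l_t}b$ with $l_t=\max\{j,k^v_t\}$. This is a valid input to Algorithm~\ref{alg:base}, and $\Lambda_T\le2^jb+2\Psi$. We bound $\frac1N\sum_e\min\{1,\E V_e\}$ by dividing the observations $e=(u,t)$ into three deterministic classes.

\emph{Observations with $k^u_t>l_t$.} Fix a value $l$ taken by the sequence $(l_t)$, and let $t'$ be the last round with $l_{t'}=l$. An observation $(u,t)$ with $l_t=l<k^u_t$ cannot lie in $S^v_{t'}$, since that would force $k^v_{t'}>l$. It is therefore pending in round $t'$. By \eqref{eq:pending}, there are at most $\frac54N2^lb$ such observations. Summing over $l\le l_T$, this class contributes at most $\frac52\Lambda_T$.

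\emph{Observations for which $u$ or $v$ is stale in round $t$.} By Lemma~\ref{lm:agree}, these contribute at most $4\Psi$.

\emph{All other observations.} Here $k^u_t\le l_t$, so learner $l_t$ of agent $u$ has temperature exactly $\Lambda_t$ in round $t$. Its output $x'$ satisfies
\[
p_e\ge\tfrac12\,\omega_{l_t}x'\ge\tfrac13\,4^{-l_t}x'=\frac{b^2}{3\Lambda_t^2}\,x' .
\]
Lemma~\ref{lm:cover}(b) and $b^2=KT/N$ give
\[
\E V_e\le\frac{9\Lambda_t}{2T}\Big(27+\frac{\kappa|Q^u_t\triangle Q^v_t|}{9N\Lambda_t}\Big)=\frac{243\Lambda_t}{2T}+\frac{\kappa|Q^u_t\triangle Q^v_t|}{2NT}.
\]
By Lemma~\ref{lm:agree}, this class contributes at most $\frac{243}2\Lambda_T+\Psi$.

Lemma~\ref{lm:base} now bounds the regret of learner $j$ by $167\Lambda_T+5\Psi\le167\cdot2^jb+339\Psi$. Regret is linear in the distribution played, uniform exploration costs at most $\gamma T=b$, and $\sum_j\omega_j2^j\le3$. Together with Lemma~\ref{lm:quorum}, this gives
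\[
R^v_T\le502\,b+339\Psi\le502\,b+5424\,\Phi_{\max}.
\]
The minimax statement follows from this bound, from $R^v_T\le T$, and from Theorem~\ref{thm:lower-bandit} applied to an agent of largest latency. \qed

\subsection{Proof of Theorem~\ref{thm:individual}}\label{app:individual}

Let $\Lambda^v_t=\Phi_t(S^v)+\sqrt{2\kappa}\,b$. This is a valid temperature because $2\kappa\ge1$. For $e=(u,t)$ we have $p_e\ge x^u_t/2$ and $\max\{1,\Lambda^v_t/\Lambda^u_t\}^2\le(\Lambda^v_t)^2/(2\kappa b^2)$. For the learner of agent $v$, Lemma~\ref{lm:cover}(a) therefore gives
\[
\E V_e\le\frac3{N\Lambda^v_t}\cdot133K\kappa\cdot\frac{(\Lambda^v_t)^2}{2\kappa b^2}\le\frac{200\Lambda^v_T}T .
\]
Adding the cost of uniform exploration to the bound of Lemma~\ref{lm:base}, we obtain
\[
R^v_T\le243\Lambda^v_T+b\le244\big(\Phi_v+\sqrt{2\kappa}\,b\big)\le350\big(\Phi_v+\sqrt{KT\log K/N}\big).
\]
\qed

\end{document}
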